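# Probabilistic Knowledge-Based Programs with Tolerant Tests: Verification at Exponential Horizons in Polynomial Space with a Two-Way Random Tape

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic knowledge-based program (PKBP) controls a factored POMDP by branching on probabilities in its belief state. Lang and Zanuttini showed that PKBPs can be verified in polynomial space when the horizon $H$ is written in unary. When $H$ is written in binary, merely executing a PKBP can take exponential memory, and we show that verification is EXP-hard, even if the tested probabilities are rounded. Our main result is a way of executing any PKBP that keeps every tested probability within $\delta$ of the true one, and whose expected value can be estimated to exponentially small error in space polynomial in the input size, $\log H$ and $1/\delta$. No mixing or observability assumption is needed. The algorithm has two-way, read-only access to an exponentially long random tape. The tape can be removed for deterministic POMDPs, for unobservable ones, and, under a standard circuit lower bound hypothesis, for all POMDPs. The same resources suffice to synthesize a nearly best program of a given size for this way of executing. They also suffice to verify a program under the original, exact semantics, provided that errors of size $\delta$ can change only polynomially many of its decisions per run.

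## 1 Introduction

Knowledge-based programs [Fagin *et al.*, 1995] describe behaviour through tests on what an agent knows. Lang and Zanuttini [2015] adapted them to partially observable Markov decision processes (POMDPs). Their *probabilistic knowledge-based programs* (PKBPs) contain instructions such as *while the probability of a fault exceeds 0.1, keep inspecting*. The intended use is that an expert writes the program and a machine verifies it.

Their verification algorithm stores the whole history, so it runs in polynomial space only at polynomial horizons. Yet a short program with loops can run for exponentially many steps, and even classical planning problems can require plans of that length. At such horizons the belief state is a serious obstacle. It has $2^n$ entries for $n$ state variables, and it may hold exponentially many bits that the agent cannot afford to forget. Recomputing it on demand is also problematic: each belief state depends on all earlier actions, and each of those depends on an earlier belief state.

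We show that the obstacle disappears if the probabilities in tests may be off by a tolerance $\delta$. We define one procedure, the *cascade*, which answers the tests of any PKBP within that tolerance on every history. Our results are as follows.

- The expected value of a PKBP executed with the cascade can be estimated in space polynomial in the input size, $\log H$ and $1/\delta$, given a two-way random tape (Theorem 6.2).
- The same holds for the exact semantics of Lang and Zanuttini, if a run has only polynomially many decisions that errors of size $\delta$ could change (Theorem 6.3).
- A program of a given size with nearly maximal value under the cascade can be synthesized with the same resources (Corollary 6.4).
- Exact tests make the problem EXP-hard. So do rounded tests, and so does an exponentially small $\delta$ (Proposition 7.2).

Thus verifying a program can take exponentially less workspace than running it. For deterministic or unobservable POMDPs our algorithms need no randomness. For general POMDPs we can remove it only under a hardness hypothesis.

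The idea of the proof is as follows. Suppose an agent forgets its belief state, restarts from the uniform distribution, and is corrected whenever one of its tested probabilities is noticeably wrong. With high probability it needs few corrections, even over an exponentially long period. The corrections form a short summary of the past, valid for the observations that actually occur. The cascade nests such agents over intervals of halving lengths, which lets a verifier find the summaries by recursive search.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines the cascade, and Section 5 bounds its corrections. Section 6 gives the algorithms, Section 7 the lower bounds, and Section 8 some open questions.

## 2 Preliminaries

**POMDPs** We follow Lang and Zanuttini [2015]. A POMDP $\Pi=(S,\mathbf b^0,A,\Omega,T,O,R)$ has finite sets of states, actions and observations, an initial belief state, transition and observation probabilities, and a reward function on belief states. We write $N=|S|$ and treat distributions on $S$ as row vectors. Let $|x|$ be the sum of the entries of a vector $x$, and put

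$$M_{a,o}(s,s')=T(s,a,s')\,O(s,a,s',o).$$

If the state has distribution $p$ and action $a$ is taken, then $o$ is observed with probability $|pM_{a,o}|$. When this is positive, the posterior is

$$\mathrm{Prog}(p,a,o)=pM_{a,o}/|pM_{a,o}|.$$

A *history* is a sequence of actions and observations, and $\mathbf b^t$ is the progression of $\mathbf b^0$ by its first $t$ steps. We call $\Pi$ *deterministic* if $T$ and $O$ take values in $\{0,1\}$, with $\mathbf b^0$ arbitrary. We call it *unobservable* if $|\Omega|=1$.

In a *factored* POMDP, states are assignments to $n$ Boolean variables. A Bayesian network gives $\mathbf b^0$, and two-slice temporal Bayesian networks (2TBNs) give $T$ and $O$, all with rational tables. Arcs within a slice are allowed, so a 2TBN can evaluate a Boolean circuit using one auxiliary variable per gate.

**Programs** An *atom* $P(\varphi)$ denotes the probability of a propositional formula $\varphi$. *Expressions* are built from atoms and rational constants by sums and products, and $R$ is given by an expression. *Conditions* are Boolean combinations of comparisons between expressions and constants. A PKBP $\pi$ is built from actions by sequencing, **if** and **while**. Its length in bits is $|\pi|$.

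A *control point* is a position in the text of $\pi$. For a control point $c$ and a distribution $p$, run $\pi$ from $c$, evaluating conditions in $p$, until an action $a$ is reached. We write $\mathrm{next}(c,p)=(a,c')$, where $c'$ is the control point after that action. If the program ends or cycles without reaching an action, then $a$ is a void action and $c'$ is an absorbing control point $\mathit{stop}$. Note that $\mathrm{next}(c,p)$ depends on $p$ only through the atoms of $\pi$.

A *run* lists the states $s^t$, control points $c^t$, actions $a^t$ and observations $o^t$. Its *payoff* at horizon $H\ge2$ is the sum of $R(\mathbf b^t)$ over all $t\le H$ with $c^t\ne\mathit{stop}$. Under the *exact semantics*, $(a^t,c^{t+1})=\mathrm{next}(c^t,\mathbf b^t)$, and we write $V(\pi)$ for the expected payoff.

Throughout, $W\ge1$ is a bound on absolute payoffs with polynomially many bits. One is obtained by replacing the atoms of $R$ by $1$ and its constants by their absolute values, adding $1$, and multiplying by $H+1$.

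**Example 2.1.** *There are $2^m$ doors, each hiding a tiger with probability $1/2$, independently. A guide announces the contents of the doors in order. The agent is then told which door is its own, and must open it exactly when it is safe.*

*The state consists of a hidden uniform door number $i$, a counter, the last announcement and a bit $y$. Action $\mathit{listen}$ draws and reports an announcement, copies it into $y$ if the counter equals $i$, and increments the counter. Action $\mathit{read}_k$ reports the $k$th bit of $i$. The following PKBP always decides correctly.*

```
while P(counter < 2^m) > 1/2 do listen;
read_1; ...; read_m;
if P(y) < 1/2 then open else leave
```

*Each tested probability is $0$ or $1$. Nevertheless, an agent that errs with probability at most $0.1$ must retain $(1-h(0.1))2^m>2^{m-1}$ bits after the announcements, where $h$ is the binary entropy function. This is the standard indexing bound (see [Kremer et al., 1999]), obtained by applying Fano's inequality to each announcement.*

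**Space-Bounded Computation** An algorithm runs in *polynomial space with a two-way random tape* if it always halts, uses polynomial workspace, and may read and reread an exponentially long string of independent fair bits. It cannot write on that string. The corresponding bounded-error class is ALMOST-PSPACE [Book *et al.*, 1996], which is not known to equal PSPACE. The two are equal under the following standard hypothesis.

**(HD)** Some language decidable in linear space requires circuits of size $2^{\Omega(m)}$ at all large input lengths $m$.

Under (HD), for every $M$ there is a generator of $M$ bits that fools circuits of size $M$ with error $1/10$, has seed length $O(\log M)$, and is uniformly computable in space $O(\log M)$ [Klivans and van Melkebeek, 2002].

We also use two textbook facts.

- **(F1)** A composition of $r$ functions, each computable in space $\sigma$ and acting on strings of length at most $2^\sigma$, is computable in space $O(r\sigma)$. Intermediate bits are recomputed on demand.
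- **(F2)** Iterated sums, binary products and comparisons of integers are computable in logarithmic space. By a balanced product tree and (F1), a product of $r$ rational $N\times N$ matrices with $\ell$-bit entries is computable in space polynomial in $\log(rN\ell)$.

## 3 Related Work

The closest result is Proposition 7.1 of Lang and Zanuttini [2015], which decides $V(\pi)\ge\theta$ in space polynomial in the input size and $H$. They leave the computation of solution PKBPs open. For nonprobabilistic programs with loops and no horizon, verification and bounded-size plan existence are EXPSPACE-complete [Lang and Zanuttini, 2012; 2013]. So is the existence of a good unrestricted policy for a succinctly represented POMDP at a binary horizon [Mundhenk *et al.*, 2000]. Without a horizon, verifying properties of probabilistic beliefs is undecidable in several settings [van der Meyden and Patra, 2015; Liu and Lakemeyer, 2022]. Our use of a tolerance is in the spirit of the $\delta$-decision procedures of Gao *et al.* [2012].

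Boyen and Koller [1998] and McAllester and Singh [1999] work with compact approximate belief states. Their guarantees require accurate simplification steps, and their time-uniform guarantees require mixing. Example 2.1 rules out compact online approximations in general. Sharan *et al.* [2018] avoid mixing assumptions by using the fact that a hidden state carries at most $\log N$ bits. Their guarantee concerns the average error in predicting the observations of an uncontrolled process.

Several of our ingredients are borrowed. That Bayesian filtering does not increase expected relative entropy appears in [Boyen and Koller, 1998]. Our corrections are multiplicative updates made only on inaccurate queries, as in [Hardt and Rothblum, 2010], followed by mixing with the uniform distribution, as in [Herbster and Warmuth, 1998]. Aaronson [2005] describes an exponentially large state by the few queries on which a learner errs. Our recursion over time follows Savitch [1970]. To our knowledge, the cascade and the resulting space bounds for belief-dependent control are new.

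## 4 Execution with a Cascade of Filters

We first say what it means to answer tests within a tolerance.

**Definition 1.** *An* evaluator *maps each possible history, of length $t<H$, to a distribution $\beta^t$. It is* $\delta$-faithful *for $\pi$ if $|\beta^t(\varphi)-\mathbf b^t(\varphi)|\le\delta$ for every such history and every atom $P(\varphi)$ of $\pi$. Executing $\pi$ with the evaluator means taking $(a^t,c^{t+1})=\mathrm{next}(c^t,\beta^t)$.*

The evaluator affects only the tests. Dynamics are unchanged, and rewards are still computed from the true belief state.

**The Cascade** Let $1/\delta$ be a positive integer, and set

$$d=\lceil\log_2H\rceil,\qquad \eta=\delta/d,\qquad \gamma=\eta^2/8,\qquad L=\lceil\log_2(N/\gamma)\rceil .$$

We define executions for $2^d$ steps and ignore those after the horizon. Let $\mathcal T$ be a list containing, for each atom $P(\varphi)$ of $\pi$, the set of models of $\varphi$ and its complement. Let $\mathbf u$ be the uniform distribution on $S$. The *correction* of a distribution $q$ towards $F\in\mathcal T$ is

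$$\mathrm{Cor}(q,F)=(1-\gamma)q_F+\gamma\mathbf u,\qquad q_F(s)=\frac{q(s)\,(1+\eta\mathbf 1_F(s))}{1+\eta\,q(F)} .$$

**Definition 2.** *The* cascade *maintains distributions $\beta_0,\dots,\beta_d$, called* levels. *Initially $\beta_0=\mathbf b^0$. A level is* touched *at time $t$ if it is restarted or corrected then. By convention, level $0$ is touched at time $0$ only. Step $t$ is as follows.*

1. *For $j=1,\dots,d$, in this order:*
   - ***Restart.*** *If $2^{d-j}$ divides $t$, or level $j-1$ was touched at time $t$, set $\beta_j:=\mathbf u$.*
   - ***Correct.*** *While some $F\in\mathcal T$ has $\beta_{j-1}(F)>\beta_j(F)+\eta$, take the first such $F$ and set $\beta_j:=\mathrm{Cor}(\beta_j,F)$.*
2. *Set $(a^t,c^{t+1}):=\mathrm{next}(c^t,\beta_d)$, take $a^t$, and receive $o^t$.*
3. *For $j=0,\dots,d$, set $\beta_j:=\mathrm{Prog}(\beta_j,a^t,o^t)$.*

*We write $V_\delta(\pi)$ for the expected payoff of this execution.*

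Level $0$ is the true belief state. Every other level learns from the preceding level only. This will matter in Section 6: a description of one level determines all later levels, and hence the actions, without reference to the truth.

Let $D(p\|q)=\sum_sp(s)\ln(p(s)/q(s))\ge0$ denote relative entropy.

**Lemma 4.1.** *Suppose the support of $p$ is contained in that of $q$.*

1. *Both $D(p\|\mathbf u)$ and $D(p\|\mathrm{Cor}(q,F))$ are at most $L$.*
2. *If $p(F)>q(F)+\eta$, then $D(p\|\mathrm{Cor}(q,F))\le D(p\|q)-\eta^2/4$.*
3. *For every action $a$, summing over the observations possible from $p$,*
$$\sum_o|pM_{a,o}|\;D\big(\mathrm{Prog}(p,a,o)\,\|\,\mathrm{Prog}(q,a,o)\big)\le D(p\|q).$$

*Proof.* All entries of $\mathbf u$ and $\mathrm{Cor}(q,F)$ are at least $\gamma/N$, which gives (1).

For (2), the inequalities $\ln(1+\eta)\ge\eta-\eta^2/2$ and $\ln(1+x)\le x$ give

$$D(p\|q_F)-D(p\|q)=\ln(1+\eta q(F))-p(F)\ln(1+\eta)\le-\eta\big(p(F)-q(F)\big)+\eta^2/2\le-\eta^2/2 .$$

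Since $\mathrm{Cor}(q,F)\ge(1-\gamma)q_F$ entrywise, mixing with $\mathbf u$ adds at most $-\ln(1-\gamma)\le2\gamma=\eta^2/4$.

For (3), the distributions $(o,s')\mapsto(pM_{a,o})(s')$ and $(o,s')\mapsto(qM_{a,o})(s')$ are the images of $p$ and $q$ under the same stochastic map. Their relative entropy is therefore at most $D(p\|q)$. By the chain rule, it equals the left-hand side of (3) plus the relative entropy of the marginals on $o$, which is nonnegative. $\square$

**Proposition 4.2.** *The cascade is well defined and $\delta$-faithful.*

*Proof.* When the correction loop of level $j$ begins, the support of $\beta_j$ contains that of $\beta_{j-1}$. This is clear after a restart. Otherwise level $j-1$ was not touched, and the inclusion is inherited from the previous step, because progression preserves it. Corrections preserve it too.

Hence $D(\beta_{j-1}\|\beta_j)$ is finite, and the loop stops by Lemma 4.1(2). Moreover, an observation that is possible from $\beta_0$ is possible from every level, so all progressions are defined.

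As $\mathcal T$ is closed under complement, the loop ends with $|\beta_{j-1}(F)-\beta_j(F)|\le\eta$ for all $F\in\mathcal T$. Summing over $j$ gives $|\beta_0(F)-\beta_d(F)|\le\delta$. $\square$

## 5 Succinctness of Executions

A *life* of level $j\ge1$ is the time interval from one of its restarts up to, but excluding, its next restart or time $2^d$. A *stretch* of level $j\ge0$ is defined in the same way, with touches in place of restarts. A *$j$-block* is an interval $[i2^{d-j},(i+1)2^{d-j})$ with $i$ an integer.

Each life or stretch of level $j$ lies in a $j$-block. Each stretch of level $j-1$ is therefore the union of at most two lives of level $j$. We now show that lives have few corrections, however long they are.

**Proposition 5.1.** *Let $k$ be a positive integer and $K=8kL/\eta^2$. For every POMDP, program and initial control point, the probability that some life has more than $K$ corrections is at most $d\,2^{d+1+L-k}$.*

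*Proof.* Fix a level $j\ge1$, a time $t_0$, and a possible history $h$ of length $t_0$ after which level $j-1$ is touched. Let $p$ be the value of $\beta_{j-1}$ once that level has been processed at time $t_0$. We bound the probability, given $h$, that a life of level $j$ within this stretch has more than $K$ corrections. The difficulty is that $p$ need not be the true belief state. We first analyze a process in which it is.

*An auxiliary process.* Draw the state at time $t_0$ from $p$, and start at the control point determined by $h$. Run the cascade with levels $j-1,\dots,d$ only, until the end of the $(j-1)$-block containing $t_0$. Level $j-1$ starts at $p$, counts as touched at $t_0$, and is never touched again. In this process $\beta_{j-1}$ is the exact posterior, and level $j$ has at most two lives.

Consider one of those lives. The pair $(\beta_{j-1},\beta_j)$ undergoes a bounded number of operations, each a correction of $\beta_j$ or a progression of both. By Lemma 4.1(2) and (3), the quantity

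$$D(\beta_{j-1}\|\beta_j)+\frac{\eta^2}{4}\cdot(\text{number of corrections so far in this life})$$

is a supermartingale along these operations. At the start of the life, and just after any correction, the relative entropy is at most $L$. Conditionally on reaching such a point, the expected number of further corrections is thus at most $4L/\eta^2$. By Markov's inequality, the probability of at least $r=8L/\eta^2$ further corrections is at most $1/2$.

Apply this at the start of the life and after corrections number $r,2r,\dots,(k-1)r$. The life has at least $K=kr$ corrections with probability at most $2^{-k}$. So the probability that one of the two lives does is at most $2^{1-k}$.

*Change of measure.* Let $\mathbf b$ be the true belief state after $h$. If $j=1$ then $\mathbf b=p$. If $j>1$ then all entries of $p$ are at least $\gamma/N$, since level $j-1$ has just been touched. In both cases $\mathbf b\le2^Lp$ entrywise.

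Call a sequence $w$ of observations following $h$ *bad* if, in the real execution, the stretch contains time $t_0+|w|$ and a life of level $j$ within it makes its $(K+1)$st correction at that time. Here $|w|$ is the length of $w$. Let $B$ be the set of bad sequences with no bad proper prefix.

Along any $w\in B$, the real and auxiliary processes have the same levels $j-1,\dots,d$ and take the same actions. Let $M_w$ be the corresponding product of matrices $M_{a,o}$. Then $w$ has probability $|\mathbf bM_w|$ in the real process given $h$, and $|pM_w|$ in the auxiliary process. Since $B$ is prefix-free,

$$\sum_{w\in B}|\mathbf bM_w|\le2^L\sum_{w\in B}|pM_w|\le2^{L+1-k}.$$

Averaging over $h$, and summing over the $d$ levels and $2^d$ values of $t_0$, gives the result. $\square$

For a factored POMDP, $L=O(n+\log(d/\delta))$. So an exponentially small failure probability needs only a $K$ polynomial in the input size, $\log H$ and $1/\delta$.

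## 6 Verification

It is convenient to work with the *explicit form* of $\Pi$. This lists all entries of $\mathbf b^0$ and of the matrices $M_{a,o}$, and gives each atom of $\pi$ and $R$ as a subset of $S$. Let $\Lambda$ be its length. For a factored POMDP, $\log\Lambda$ is polynomial and the explicit form is computable in polynomial space. By (F1), we may treat it as a read-only input.

We drive the environment by numbers $\omega^0,\omega^1,\dots\in[0,1)$. Given $s^t$ and $a^t$, list the pairs $(o,s')$ in a fixed order, with probabilities $M_{a^t,o}(s^t,s')$. Then $(o^t,s^{t+1})$ is the first pair whose cumulative probability exceeds $\omega^t$. One further number selects $s^0$ in the same way.

Only outcomes of positive probability are selected, and independent uniform numbers give the correct law. There are at most $\Lambda$ cumulative probabilities in all. Hence truncating one uniform number to $g$ bits changes some selection with probability at most $\Lambda2^{-g}$.

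**Reconstructing a Run** The main step is to compute a run without storing either its history or its belief states.

**Proposition 6.1.** *There is a deterministic algorithm with the following behaviour. Its input is $\Pi$ in explicit form, $\pi$, $\delta$, $d$, an integer $K$, a control point $c^0$, a state $s^0$ in the support of $\mathbf b^0$, and $g$-bit numbers $\omega^0,\dots,\omega^{2^d-1}$. It outputs the resulting run of the cascade if no life has more than $K$ corrections, and $\bot$ otherwise. Its workspace is polynomial in $|\pi|$, $\log\Lambda$, $d$, $K$, $g$ and $1/\delta$.*

*Proof.* In this proof, "polynomial" refers to the parameters just listed.

*Labels.* For $1\le j\le d$, a *$j$-label* is a tuple $\lambda=(t_0,t_1,s,c,\kappa)$, where:

- $[t_0,t_1)$ is a nonempty interval inside a $j$-block;
- $s$ is a state and $c$ is a control point;
- $\kappa$ is a list of at most $K$ pairs $(t,F)\in[t_0,t_1)\times\mathcal T$, in nondecreasing order of time.

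There is a single $0$-label, $(0,2^d,s^0,c^0,\emptyset)$. Labels have polynomial length.

The *replay* of $\lambda$ runs the cascade on $[t_0,t_1)$ from $s$ and $c$, using $\omega^{t_0},\dots,\omega^{t_1-1}$ and keeping only levels $j,\dots,d$. Level $j$ starts at $\mathbf u$, or at $\mathbf b^0$ if $j=0$. It counts as touched at $t_0$, and it undergoes exactly the corrections listed in $\kappa$. The later levels follow Definition 2.

The current state always lies in the support of $\beta_j$, so every replay is well defined, as in Proposition 4.2. Call $\lambda$ *tame* if, in its replay, every life of every level greater than $j$ has at most $K$ corrections.

Let $\mathrm{Tab}_j$ be the table that maps each tame $j$-label to the run of its replay, including the final state and control point, and maps the other $j$-labels to $\bot$. The logarithm of its length is polynomial. The required output is the only entry of $\mathrm{Tab}_0$. We will compute $\mathrm{Tab}_d$ in polynomial space, and $\mathrm{Tab}_j$ from $\mathrm{Tab}_{j+1}$ in polynomial space. Then (F1) completes the proof.

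*Locality.* Let $j<d$, and consider a life of level $j+1$ in the replay of a $j$-label $\lambda$. At its start, all of the levels $j+1,\dots,d$ are restarted. During the life, level $j$ influences them only through the corrections of level $j+1$.

Consequently, suppose a $(j+1)$-label $\lambda'$ has the same interval, initial state and initial control point as this life, and lists the same corrections up to and including time $t$. Then the replays of $\lambda$ and $\lambda'$ agree from the start of the life through step $t$, both in their runs and in levels $j+1,\dots,d$.

*Certificates.* Let $\lambda=(t_0,t_1,s,c,\kappa)$ be a $j$-label with $j<d$. Cut $[t_0,t_1)$ at the times occurring in $\kappa$ and at the multiples of $2^{d-j-1}$. This gives $m\le K+2$ nonempty intervals, which are exactly the lives of level $j+1$ in the replay of $\lambda$.

A *certificate* for $\lambda$ is a sequence $\lambda_1,\dots,\lambda_m$ of $(j+1)$-labels with these intervals, such that:

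- **(a)** No entry $\mathrm{Tab}_{j+1}(\lambda_i)$ is $\bot$.
- **(b)** The label $\lambda_1$ starts from $(s,c)$, and each $\lambda_{i+1}$ starts from the state and control point in which $\mathrm{Tab}_{j+1}(\lambda_i)$ ends.
- **(c)** Let $\tau$ be the concatenation of these runs. Along the history of $\tau$, compute $\beta_j$ using the corrections listed in $\lambda$. Compute $\beta_{j+1}$ using those listed in the $\lambda_i$, with a restart at the beginning of each interval. Then at every time, the listed corrections of level $j+1$ are exactly those that the loop of Definition 2 prescribes.

By (a) and (b), $\tau$ is a path from $s$ whose transitions all have positive probability. So the progressions in (c) are defined.

We claim that $\lambda$ has a certificate if and only if it is tame, and that for any certificate, $\tau$ is the run of the replay of $\lambda$.

Suppose $\lambda$ is tame. Each life of level $j+1$ has at most $K$ corrections, so it can be recorded as a label. By locality, the replays of these labels are restrictions of the replay of $\lambda$. They are therefore tame, and they satisfy (b) and (c).

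Conversely, take a certificate. We show by induction on $t$ that $\tau$ agrees with the replay of $\lambda$ up to $(s^t,c^t)$, and that the listed corrections of level $j+1$ before time $t$ are those of that replay. For $t=t_0$ this follows from (b).

Assume it for $t$, and let $\lambda_i$ be the label whose interval contains $t$. The distributions with which (c) enters the correction loop at time $t$ are then those of the replay of $\lambda$. By (c), the corrections listed at time $t$ are also those of the replay. By (b) and the induction hypothesis, $\lambda_i$ has the right initial state and control point. Locality now shows that the replays of $\lambda_i$ and $\lambda$ perform the same step $t$, which completes the induction.

So the $\lambda_i$ record the actual lives of level $j+1$, and each of those has at most $K$ corrections. By locality and (a), the same bound holds at all later levels. Thus $\lambda$ is tame, and the claim is proved.

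*Space.* Let $I_F$ be the diagonal indicator matrix of $F$, and let $U$ be the matrix whose rows all equal $\mathbf u$. Then $\mathrm{Cor}(q,F)$ is proportional to

$$q\,(I+\eta I_F)\big((1-\gamma)I+\gamma U\big).$$

Each distribution in (c) is therefore the normalization of $\mathbf u$ or $\mathbf b^0$ times a product of at most $2^d+K$ rational matrices. The factors can be read from the labels and from $\mathrm{Tab}_{j+1}$. By (F2), any comparison $\beta_j(F)>\beta_{j+1}(F)+\eta$ can be decided exactly in polynomial space.

To check (c), go through all times $t$. Check that each event listed at $t$ is the first to satisfy this comparison just before its correction, and that no event satisfies it once the listed corrections have been made.

A candidate certificate has polynomial length. So we can compute $\mathrm{Tab}_j$ from $\mathrm{Tab}_{j+1}$ in polynomial space, by enumerating all $j$-labels and all candidates for each.

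Finally, a $d$-label is always tame and spans one step. Its entry requires at most $K$ corrections of $\mathbf u$, one evaluation of $\mathrm{next}$, and one selection by $\omega^{t_0}$. Evaluating $\mathrm{next}$ takes polynomially many arithmetic operations on the values of the atoms. By (F1) and (F2), $\mathrm{Tab}_d$ is computable in polynomial space. $\square$

**Expected Values** We can now state the main result.

**Theorem 6.2.** *Suppose we are given a factored POMDP $\Pi$, a PKBP $\pi$, a horizon $H$ and a rational $\varepsilon\in(0,1/4)$ in binary, and $1/\delta$ in unary. In polynomial space with a two-way random tape, one can compute a number that is within $\varepsilon$ of $V_\delta(\pi)$ with probability at least $1-\varepsilon$.*

*Deterministic polynomial space suffices if $\Pi$ is deterministic, if $\Pi$ is unobservable, or if (HD) holds.*

*Proof.* Choose an integer $J\ge8W^2\varepsilon^{-2}\ln(4/\varepsilon)$ with polynomially many bits. By Hoeffding's inequality, the mean payoff of $J$ independent runs is within $\varepsilon/2$ of $V_\delta(\pi)$, except with probability $\varepsilon/2$. Choose polynomially bounded $k$ and $g$ with

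$$J\,d\,2^{d+1+L-k}\le\varepsilon/4,\qquad J\,(2^d+1)\,\Lambda\,2^{-g}\le\varepsilon/4,$$

and let $K=8kL/\eta^2$. Produce the runs one after another by Proposition 6.1, using disjoint parts of the tape. By Proposition 5.1 and the truncation bound, all $J$ runs are produced correctly, except with probability $\varepsilon/2$.

Given a run, each $\mathbf b^t$ is a normalized matrix product. By (F1), (F2) and binary search, we can compute $R(\mathbf b^t)$ to within $\varepsilon/(2H+2)$ in polynomial space. Accumulating these values gives the mean payoff to within $\varepsilon/2$. This proves the first statement.

If $\Pi$ is deterministic, the run depends only on $s^0$. Sum over all $s^0$ in the support of $\mathbf b^0$, with weights $\mathbf b^0(s^0)$, counting $\bot$ as payoff $0$. Choose $k$ so that $\bot$ has probability at most $\varepsilon/(2W)$, and compute each term to within $\varepsilon/(2N)$.

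If $\Pi$ is unobservable, every tape gives the same history. The corrections and the payoff depend only on the history. Since the failure probability is less than $1$, there is no failure, and any fixed tape can be used.

Under (HD), note that the algorithm runs in exponential time and outputs polynomially many bits. So the set of tapes on which it is accurate is recognized by a circuit of exponential size. Replace the tape by the output of the generator of Section 2, whose bits are computable in polynomial space. More than half of the seeds give an accurate answer. Return the median over all seeds. $\square$

The theorem has a consequence that does not mention the cascade. Given $\theta$, we can distinguish programs whose value is at least $\theta+\varepsilon$ under every $\delta$-faithful evaluator from those whose value is below $\theta-\varepsilon$ under every such evaluator. The same proof estimates the probability that the cascade execution stops within $H$ steps.

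**The Exact Semantics** The cascade also serves as a tool for verifying agents that evaluate their tests exactly.

**Definition 3.** *Step $t<H$ of an exact run is a* $\delta$-close call *if some distribution $p$, within $\delta$ of $\mathbf b^t$ on every atom of $\pi$, has $\mathrm{next}(c^t,p)\ne\mathrm{next}(c^t,\mathbf b^t)$.*

**Theorem 6.3.** *Take the input of Theorem 6.2 together with an integer $C$ in unary. Let $\rho$ be the probability that the exact run has more than $C$ $\delta$-close calls. In polynomial space with a two-way random tape, one can compute a number that is within $\varepsilon+\rho W$ of $V(\pi)$ with probability at least $1-\varepsilon$. The tape can be removed in the same three cases.*

*Proof.* Fix $s^0$ and numbers $\omega^t$ for $t<H+2^d$. We construct the exact run in phases. A phase begins at a time $t_0$ up to which the exact run is known, initially $t_0=0$.

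Start a fresh cascade, with its own clock, from $\mathbf b^{t_0}$, $s^{t_0}$ and $c^{t_0}$, driven by $\omega^{t_0},\omega^{t_0+1},\dots$. Find the first time $t<H$ at which its decision differs from $\mathrm{next}(c^t,\mathbf b^t)$. If there is none, we have the rest of the exact run. Otherwise the two runs agree up to time $t$, and $t$ is a close call by Proposition 4.2. Append the exact step $t$ and, unless $t+1=H$, begin a new phase at $t+1$.

Let $X$ be the payoff if this finishes within $C+1$ phases, and $0$ otherwise. Failing to finish implies more than $C$ close calls, so $|\mathbb E X-V(\pi)|\le\rho W$.

Cascade decisions are functions of the history, so the start of each phase is a stopping time of the exact history. Given that history, $s^{t_0}$ has law $\mathbf b^{t_0}$, and the remaining $\omega^t$ are independent and uniform. Hence Proposition 5.1 applies to each phase.

Each phase is computed from the preceding ones in polynomial space, by Proposition 6.1 and (F2). Its initial belief state is computed from the original $\mathbf b^0$ and a history of length at most $H$. The length of its explicit form is therefore polynomial in $\Lambda$ and $H$, whatever the number of earlier phases. By (F1), $C+1$ phases take polynomial space.

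Now estimate $\mathbb EX$ as in Theorem 6.2, increasing $k$ and $g$ by $O(\log(C+2))$ to cover all phases. The three arguments for removing the tape are unchanged. $\square$

The algorithm need not know $\rho$. The program of Example 2.1 has no close calls for $\delta<1/2$, so the theorem covers, with $C=\rho=0$, programs that cannot be executed in subexponential memory.

**Synthesis** Enumerating programs costs little additional space.

**Corollary 6.4.** *Given $\Pi$, $H$, $\varepsilon$ and $\delta$ as in Theorem 6.2, and a size bound $\ell$ in unary, one can find a PKBP $\pi^*$ with $|\pi^*|\le\ell$ such that, with probability at least $1-\varepsilon$,*

$$V_\delta(\pi^*)\ge\max_{|\pi|\le\ell}V_\delta(\pi)-\varepsilon .$$

*This takes polynomial space with a two-way random tape. The tape can be removed in the same three cases.*

*Proof.* Apply Theorem 6.2, with $\varepsilon2^{-\ell-1}$ in place of $\varepsilon$, to each of the fewer than $2^{\ell+1}$ programs. Keep the one with the largest estimate. $\square$

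In particular, suppose some program of size at most $\ell$ achieves $\theta$ under every $\delta$-faithful evaluator. Then $\pi^*$, executed with the cascade, achieves $\theta-\varepsilon$.

**Flat POMDPs** The result also scales down.

**Corollary 6.5.** *Fix $\delta$, a program and a reward expression. Given a POMDP in explicit form, which supplies the sets denoted by the atoms, and given $H$ and $1/\varepsilon$ in unary, the estimate of Theorem 6.2 can be computed in polylogarithmic space with a two-way random tape of polynomial length.*

*Proof.* In the proof of Theorem 6.2, $J$ is now polynomial in the input length, while $\log\Lambda$, $d$, $k$, $g$ and $K$ are polylogarithmic. $\square$

## 7 Lower Bounds

We first note that the problem is at least as hard as classical planning [Bylander, 1994].

**Proposition 7.1.** *For every $\delta$, approximating $V_\delta(\pi)$ to within $1/3$ at a binary horizon is PSPACE-hard. This holds even for deterministic, unobservable factored POMDPs and the program* **while** $\top$ **do** $a$.

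*Proof.* Let the state encode a configuration of a polynomial-space Turing machine, and let $a$ perform one step. Take $R=P(\mathit{accepting})$, and take $H$ larger than the number of configurations. The value is at least $1$ if the machine accepts, and $0$ otherwise. $\square$

One might expect any imprecision in the tests to have the effect of the cascade. The next result shows that rounding does not. Call $f:\mathbb Q\cap[0,1]\to\mathbb Q$ a *rounding* if it is computable in polynomial time and $f(0)<1/2\le f(1)$. Executing a program with $f$ means replacing the value $x$ of each tested atom by $f(x)$. The identity gives the exact semantics. The proof stores a tape in the belief state, an idea familiar from planning under incomplete knowledge [Haslum and Jonsson, 1999; Lang and Zanuttini, 2012].

**Proposition 7.2.** *For every rounding $f$, approximating to within $1/3$ the value of a PKBP executed with $f$ at a binary horizon is EXP-hard. The same holds for $V_\delta(\pi)$ if $1/\delta$ is given in binary. Both statements hold for deterministic, unobservable factored POMDPs.*

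*Proof.* Take an exponential-time Turing machine with tape alphabet $\{0,1\}$, blank $0$ and absorbing halting states, together with an input. Choose a polynomially bounded $m\ge2$ such that the running time and the input length are at most $2^{m-2}$. A circular tape of $2^m$ cells then suffices.

The state consists of a position $i\in\mathbb Z/2^m\mathbb Z$ relative to the head, a bit $y$, and the machine's control state $q$. Initially $i$ is uniform, $y=0$, and $q$ is the initial control state. There are actions that add $\pm1$ to $i$, actions that set $y$ to a given bit if $i=0$, and actions that set $q$ to a given value. With auxiliary variables, these have 2TBNs of polynomial size.

At all times $q$ is known, $i$ is uniform, and $y$ is a function of $i$. We regard this function as the tape. The actions then move the head, write under it, and change the control state.

By binary search, find an integer $0\le v<2^m$ with

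$$f(v2^{-m})<1/2\le f((v+1)2^{-m}).$$

The search maintains these two inequalities at the ends of an interval, so it does not require $f$ to be monotone. Let $\varphi$ be the formula $(i=0\wedge y)\vee(1\le i\le v)$. Its probability is $(v+z)2^{-m}$, where $z$ is the bit under the head. So the test $P(\varphi)\ge1/2$, evaluated with $f$, reads that bit. The tests $P(q=q')\ge1/2$ read the control state.

The program writes the input and returns the head to its start. It then loops, simulating one machine step with three actions. Take $R=P(q=\mathit{accept})$ and $H=2^{m+2}$. The value is at least $1$ if the machine accepts, and $0$ otherwise.

For the second statement, read the tape with the test $P(i=0\wedge y)\ge2^{-m-1}$, and take $\delta=2^{-m-2}$. There are no close calls, so $V_\delta(\pi)=V(\pi)$. $\square$

For deterministic POMDPs, approximate verification at a binary horizon is thus PSPACE-complete with the cascade and unary $1/\delta$, and EXP-hard with exact or rounded tests. Neither statement uses a hypothesis. Under (HD), the same holds for general factored POMDPs.

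## 8 Conclusion

A belief state can hold exponentially many bits, and exact tests let a PKBP use them all as working memory. The cascade answers the same tests to within $\delta$, while making runs reconstructible from short nested descriptions. As a result, verification and bounded-size synthesis extend to exponential horizons in polynomial space with a two-way random tape, without assumptions on the dynamics.

These are bounds on workspace. The algorithms take exponential time, and the executing agent still maintains its exact belief state. The main open question is whether the random tape can be removed unconditionally for all POMDPs. Another is whether the method extends to tests on global quantities such as entropy, or to several agents that reason about each other's beliefs.

## References

[Aaronson, 2005] S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 1:1–28, 2005.

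[Book *et al.*, 1996] R. Book, H. Vollmer, and K. Wagner. On type-2 probabilistic quantifiers. In *ICALP*, 1996.

[Boyen and Koller, 1998] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

[Bylander, 1994] T. Bylander. The computational complexity of propositional STRIPS planning. *AIJ*, 69:165–204, 1994.

[Fagin *et al.*, 1995] R. Fagin, J. Halpern, Y. Moses, and M. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[Gao *et al.*, 2012] S. Gao, J. Avigad, and E. Clarke. δ-complete decision procedures for satisfiability over the reals. In *IJCAR*, 2012.

[Hardt and Rothblum, 2010] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[Haslum and Jonsson, 1999] P. Haslum and P. Jonsson. Some results on the complexity of planning with incomplete information. In *ECP*, pages 308–318, 1999.

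[Herbster and Warmuth, 1998] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[Klivans and van Melkebeek, 2002] A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM J. Comput.*, 31(5):1501–1526, 2002.

[Kremer *et al.*, 1999] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

[Lang and Zanuttini, 2012] J. Lang and B. Zanuttini. Knowledge-based programs as plans – the complexity of plan verification. In *ECAI*, pages 504–509, 2012.

[Lang and Zanuttini, 2013] J. Lang and B. Zanuttini. Knowledge-based programs as plans: Succinctness and the complexity of plan existence. In *TARK*, 2013.

[Lang and Zanuttini, 2015] J. Lang and B. Zanuttini. Probabilistic knowledge-based programs. In *IJCAI*, 2015.

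[Liu and Lakemeyer, 2022] D. Liu and G. Lakemeyer. On the verification of belief programs. arXiv:2204.12562, 2022.

[McAllester and Singh, 1999] D. McAllester and S. Singh. Approximate planning for factored POMDPs using belief state simplification. In *UAI*, 1999.

[Mundhenk *et al.*, 2000] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *J. ACM*, 47(4):681–720, 2000.

[Savitch, 1970] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 4(2):177–192, 1970.

[Sharan *et al.*, 2018] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[van der Meyden and Patra, 2015] R. van der Meyden and M. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003, 2015.
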